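# A Short Proof of a Sharp Generalization Bound for Learned State Abstractions

Claude

*Autonomous unpublished manuscript*

## Abstract

How much machinery does it take to show that a learned state abstraction generalizes? The argument of Asadi, Abel and Littman (2020) uses a ghost sample, McDiarmid's inequality, and a vector contraction inequality that rests on the sharp Khintchine inequality. We replace these with one comparison at a single state and one supermartingale, and we prove every ingredient. The original theorem cannot be proved exactly as printed, because two of its constants are too small, and we give a counterexample for each. Our proof keeps the original hypotheses and confidence term, and gives the best possible value of both constants.

## 1 Introduction

A state abstraction for a continuous problem is trained on finitely many states and then used on states it has never seen. A guarantee for it must therefore turn a small training error into a small expected error.

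Asadi, Abel and Littman (2020) state such a guarantee. Suppose an abstraction $\phi$ from a class $\Phi$ is fit to a demonstrator $\pi^*$ on $n$ sampled states, with training loss at most $\Delta$ in the sense of (2) below. Their theorem asserts that, with probability at least $1-\delta$,

$$
\mathbb E_s\|\pi^*(\cdot|s)-\phi(\cdot|s)\|_1\le \frac{\Delta}{2}+2\sqrt2\,\mathrm{Rad}(\Phi)+\sqrt{\frac{2\ln(1/\delta)}{n}}. \tag{1}
$$

**Inequality (1) is false as printed, even with two actions.** Its proof slips in two places. First, Pinsker's inequality bounds the $\ell_1$ training error by $\Delta$, not $\Delta/2$. Second, the contraction inequality needs a Lipschitz constant for the Euclidean norm, and for $\|\cdot\|_1$ on $m$ actions that constant is $\sqrt m$, not $1$. With these repairs, the original argument proves (1) with $\Delta$ in place of $\Delta/2$ and $2\sqrt{2m}$ in place of $2\sqrt2$.

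We give a short, self-contained proof of the repaired theorem, with a constant $C_m\le 2\sqrt{2m}$. Section 6 shows that neither $C_m$ nor the coefficient of $\Delta$ can be lowered, for any $m\ge 2$.

One could instead keep the printed constants and read the left side of (1) as a total variation distance. We prove that version for $m\le5$, which covers all three domains of the original paper, and for deterministic demonstrators with any $m$. For general demonstrators it fails whenever $m\ge6$.

## 2 Background

We first fix notation. There is a state space $\mathcal S$ and a set of $m\ge2$ actions. The training states $s_1,\dots,s_n$ and the test state $s$ are independent draws from one distribution. The demonstrator $\pi^*$ and each $\phi\in\Phi$ map states to probability vectors in $\mathbb R^m$, and we write $\phi(s)$ for $\phi(\cdot|s)$. As usual, suprema over $\Phi$ are assumed measurable. This holds for countable classes and for networks that are continuous in their weights.

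Let $\sigma,\sigma_1,\dots,\sigma_n$ be uniform on $\{\pm1\}^m$, independent of each other and of the states. We write $\sigma(i)$ for the $i$th coordinate of $\sigma$. The Rademacher complexity in (1) is

$$
\mathrm{Rad}(\Phi):=\mathbb E\Big[\sup_{\phi\in\Phi}\frac1n\sum_{j=1}^n\sigma_j\cdot\phi(s_j)\Big]\ \ge 0 .
$$

Our one probabilistic tool is **Hoeffding's lemma** (Hoeffding, 1963): if $X$ takes values in an interval of length $2$, then

$$
\ln\mathbb E\,e^{\lambda X}\le\lambda\,\mathbb EX+\lambda^2/2 .
$$

Indeed, as a function of $\lambda$, the left side has value $0$ and slope $\mathbb EX$ at the origin. Its second derivative is the variance of $X$ under the law reweighted by $e^{\lambda X}$, which is at most $1$.

**Pinsker's inequality**, $\|p-q\|_1\le\sqrt{2KL(p\|q)}$, is a standard consequence (Boucheron et al., 2013). Assume the divergence is finite, and take $f=\operatorname{sign}(p-q)$ and $\lambda=\mathbb E_pf-\mathbb E_qf=\|p-q\|_1$. By Jensen's inequality and Hoeffding's lemma,

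$$
\lambda\mathbb E_pf-KL(p\|q)=\mathbb E_p\ln\frac{q\,e^{\lambda f}}{p}\le\ln\mathbb E_qe^{\lambda f}\le\lambda\mathbb E_qf+\frac{\lambda^2}2 ,
$$

which rearranges to $\lambda^2\le 2KL(p\|q)$.

## 3 Related Work

We next describe the existing proof and the ideas we borrow.

Asadi et al. (2020) follow the scheme of Bartlett and Mendelson (2002). They symmetrize with a ghost sample, remove the loss by contraction, and apply the inequality of McDiarmid (1989). Abel (2022) also presents the bound and credits the proof to that paper. We know of no other proof of it, and of no earlier correction.

Maurer (2016) proved the vector contraction inequality they use, extending an argument of Meir and Zhang (2003). He replaces one random sign at a time and compares two near-maximizers at each step. His constant $\sqrt2$ comes from the sharp Khintchine inequality of Szarek (1976), for which Tang and Tkocz (2026) give a simplified proof. The first half of our Lemma 2 is the two-point comparison of Meir, Zhang and Maurer. The difference is that we choose one of the two points before the state is drawn, which makes symmetrization unnecessary. We have not seen this step elsewhere. In place of Szarek's inequality we use Lemma 1, which is the classical computation of a voter's influence on a majority (O'Donnell, 2014).

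Rakhlin, Shamir and Sridharan (2012) analyze online learning with potentials that contain the observed losses for the past and Rademacher terms for the future. Our potential $V_k$ has this form. Rakhlin and Sridharan (2015) derive tail bounds from regret inequalities in a related spirit. Our final step is the usual exponential-moment argument, which also underlies McDiarmid's inequality.

When its cited results are unfolded, the existing proof passes over the sample three times: to symmetrize, to contract, and to concentrate. It also needs Szarek's theorem. Ours passes over the sample once, with no ghost sample and no Euclidean norm.

## 4 Algorithm

The learner of Asadi et al. trains a softmax network to maximize the likelihood of the demonstrator's actions. Their analysis pairs each abstract state with one action, so that $\phi(s)$ is a distribution over actions. It assumes only that the output $\phi\in\Phi$ satisfies

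$$
\frac1n\sum_{j=1}^n\sqrt{2KL\big(\pi^*(s_j)\,\|\,\phi(s_j)\big)}\le\Delta . \tag{2}
$$

We assume the same. In particular, $\phi$ may depend on the sample in any way, and $\pi^*$ may be stochastic and may lie outside $\Phi$.

## 5 Theory

Define the loss, its mean, and the gap between them:

$$
\ell_\phi(s):=\|\pi^*(s)-\phi(s)\|_1\in[0,2],\qquad L_\phi:=\mathbb E_s\,\ell_\phi(s),\qquad g_\phi(s):=L_\phi-\ell_\phi(s).
$$

With $r:=\lfloor m/2\rfloor$, our constant is

$$
C=C_m:=2\cdot4^r\Big/\binom{2r}{r}.
$$

The plan is as follows. Lemma 1 bounds an $\ell_1$ norm using random signs. Lemma 2 uses it to trade one gap $g_\phi(s)$ for one Rademacher term $C\,\sigma\cdot\phi(s)$ inside a supremum. The theorem makes this trade once per training state.

**Lemma 1.** *For every $x\in\mathbb R^m$, we have $\|x\|_1\le\frac C2\,\mathbb E|\sigma\cdot x|$.*

*Proof.* By symmetry, assume all $x_i\ge0$. Appending a zero coordinate if needed, assume $m=2r+1$. Let $\eta$ be the majority sign among the coordinates of $\sigma$. If the $2r$ coordinates other than $i$ are tied, then $\eta=\sigma(i)$. Otherwise $\eta$ does not depend on $\sigma(i)$. So $\mathbb E[\eta\,\sigma(i)]$ is the probability of a tie, which is $2/C$. Hence $\mathbb E|\sigma\cdot x|\ge\mathbb E[\eta\,\sigma\cdot x]=\frac2C\|x\|_1$. ∎

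**Lemma 2.** *For every bounded $h:\Phi\to\mathbb R$,*

$$
\mathbb E_s\sup_{\phi}\big\{h(\phi)+g_\phi(s)\big\}\le\mathbb E_{s,\sigma}\sup_{\phi}\big\{h(\phi)+C\,\sigma\cdot\phi(s)\big\}.
$$

*Proof.* Call the supremum on the right $M(s,\sigma)$. Given $\phi,\psi\in\Phi$, substitute one into $M(s,\sigma)$ and the other into $M(s,-\sigma)$, in the better of the two orders:

$$
M(s,\sigma)+M(s,-\sigma)\ge h(\phi)+h(\psi)+C\,\big|\sigma\cdot(\phi(s)-\psi(s))\big| .
$$

Averaging over $\sigma$ and using Lemma 1 gives

$$
\mathbb E_\sigma M(s,\sigma)\ge\frac{h(\phi)+h(\psi)}2+\|\phi(s)-\psi(s)\|_1 . \tag{3}
$$

Now fix $\varepsilon>0$, and choose $\psi$ to maximize $\frac12h(\psi)+L_\psi$ to within $\varepsilon$. This choice does not depend on $s$. For all $\phi$ and $s$,

$$
\begin{aligned}
h(\phi)+g_\phi(s)
&\le\frac{h(\phi)+h(\psi)}2+L_\psi-\ell_\phi(s)+\varepsilon &&\text{(choice of $\psi$)}\\
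&\le\frac{h(\phi)+h(\psi)}2+\|\phi(s)-\psi(s)\|_1+g_\psi(s)+\varepsilon &&\text{(triangle inequality)}\\
&\le\mathbb E_\sigma M(s,\sigma)+g_\psi(s)+\varepsilon &&\text{(by (3)).}
\end{aligned}
$$

Take the supremum over $\phi$ and then the expectation over $s$. Since $\mathbb E_s\,g_\psi(s)=0$ and $\varepsilon$ is arbitrary, the lemma follows. ∎

**Theorem.** *Let $\delta\in(0,1)$. With probability at least $1-\delta$, every $\phi\in\Phi$ and $\Delta$ satisfying (2) also satisfy*

$$
\mathbb E_s\|\pi^*(s)-\phi(s)\|_1\le\Delta+C_m\,\mathrm{Rad}(\Phi)+\sqrt{\frac{2\ln(1/\delta)}n}.
$$

*Proof.* For $0\le k\le n$, let

$$
V_k:=\mathbb E\Big[\sup_\phi\Big\{\sum_{j\le k}g_\phi(s_j)+C\sum_{j>k}\sigma_j\cdot\phi(s_j)\Big\}\ \Big|\ s_1,\dots,s_k\Big].
$$

Then $V_0=nC\,\mathrm{Rad}(\Phi)$ and $V_n=\sup_\phi\sum_jg_\phi(s_j)$.

Fix $k\ge1$ and $s_1,\dots,s_{k-1}$. Apply Lemma 2 with $h$ equal to the sum of the terms with $j\ne k$, and average over $(s_j,\sigma_j)_{j>k}$. This gives $\mathbb E_{s_k}V_k\le V_{k-1}$. Also, changing $s_k$ changes each $g_\phi(s_k)$, and hence $V_k$, by at most $2$. So for $\lambda>0$, Hoeffding's lemma gives

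$$
\mathbb E_{s_k}e^{\lambda V_k}\le e^{\lambda V_{k-1}+\lambda^2/2}.
$$

Iterating, $\mathbb E\,e^{\lambda(V_n-V_0)}\le e^{n\lambda^2/2}$. Take $\lambda=\sqrt{2\ln(1/\delta)/n}$. By Markov's inequality,

$$
\Pr(V_n>V_0+n\lambda)\le e^{-n\lambda^2/2}=\delta .
$$

Outside this event, every $\phi\in\Phi$ satisfies

$$
L_\phi\le\frac1n\sum_{j=1}^n\ell_\phi(s_j)+C\,\mathrm{Rad}(\Phi)+\lambda .
$$

By Pinsker's inequality and (2), the first term on the right is at most $\Delta$. ∎

**The size of the constant.** The sequence $C_m$ is nondecreasing, with $C_2=C_3=4$, $C_4=C_5=16/3$ and $C_6=32/5$. In general,

$$
\Big(\frac2{C_m}\Big)^2=\prod_{i=1}^r\Big(1-\frac1{2i}\Big)^2\ge\frac14\prod_{i=2}^r\Big(1-\frac1i\Big)=\frac1{4r}\ge\frac1{2m}.
$$

So $C_m\le2\sqrt{2m}$, and the theorem implies the repaired form of (1).

**Corollary.** *Suppose that $m\le5$ or that $\pi^*$ is deterministic. Then (1) holds with its printed constants if $\|\cdot\|_1$ is replaced by the total variation distance $\frac12\|\cdot\|_1$.*

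*Proof.* For $m\le5$, halve the theorem and note that $C_m/2\le8/3<2\sqrt2$.

Now let $\pi^*$ be deterministic, with action $a$ at state $s$, and put $x=\phi(s)-\psi(s)$. Then

$$
\ell_\psi(s)-\ell_\phi(s)=2x_a=2\,\mathbb E[\sigma(a)\,\sigma\cdot x]\le2\,\mathbb E|\sigma\cdot x| .
$$

So the proof of Lemma 2 holds with $2x_a$ in place of $\|x\|_1$ and $4$ in place of $C$. The theorem therefore holds with constant $4$, and we halve it as before. ∎

## 6 Examples

Two examples show that the corrections are necessary. Neither is used in the proof above.

1. **A single abstraction.** Here $\mathrm{Rad}(\Phi)=0$, which isolates the coefficient of $\Delta$.
2. **A memorizing learner.** Here $\Delta=0$, which isolates the coefficient of $\mathrm{Rad}(\Phi)$.

### 6.1 A Single Abstraction

Fix $t\in(0,1)$. At every state let $\pi^*(s)=(\frac12,\frac12)$ and $\phi(s)=(\frac{1+t}2,\frac{1-t}2)$, padded with zeros if $m>2$. Let $\Phi=\{\phi\}$. Then $\mathrm{Rad}(\Phi)=0$ and $L_\phi=t$, and (2) holds with $\Delta=\sqrt{-\ln(1-t^2)}$.

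For $t=\frac12$, $n=1000$ and $\delta=0.05$, the left side of (1) is $0.5$ and the right side is below $0.35$. So (1) fails on every sample. Since $\Delta/t\to1$ as $t\to0$, any coefficient of $\Delta$ below $1$ fails for small $t$ and large $n$.

### 6.2 A Memorizing Learner

Let states be uniform on $[0,1)$, divided into $n^2$ equal cells. Let $p$ be uniform on the first $r$ actions and $q$ uniform on the next $r$. The demonstrator plays $p$ everywhere. Let $\Phi$ be the finite class of maps that are constant on each cell and take values in $\{p,q\}$.

The learner outputs $p$ on cells that contain a training state and $q$ on all others. It satisfies (2) with $\Delta=0$. At most $n$ cells are visited and $\|p-q\|_1=2$, so on every sample

$$
L_\phi\ge2-2/n .
$$

Lemma 1 is an equality for $x=p-q$. Indeed, $x$ has $2r$ nonzero coordinates of equal size, and a sum of $2r$ signs is either zero or has the sign of the majority of all $2r+1$. Therefore

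$$
\mathrm{Rad}(\Phi)\le\mathbb E\max\{\sigma\cdot p,\ \sigma\cdot q\}=\tfrac12\,\mathbb E|\sigma\cdot(p-q)|=2/C_m .
$$

For $m=2$, $n=100$ and $\delta=0.05$, the left side of (1) is at least $1.98$ and the right side is below $1.66$. In general, replacing $C_m$ in the theorem by any $c\in[0,C_m)$ makes the right side at most $2c/C_m+o(1)$, so the bound fails for large $n$. The total variation reading of (1) fails in the same way for $m\ge6$, since then $C_m/2\ge16/5>2\sqrt2$.

The zero probabilities here are inessential. Mixing both $p$ and $q$ with weight $\varepsilon$ of the uniform distribution makes them valid softmax outputs. This keeps $\Delta=0$ and multiplies both $L_\phi$ and $\mathrm{Rad}(\Phi)$ by $1-\varepsilon$.

## 7 Conclusion and Future Work

The generalization bound for learned state abstractions follows from a majority vote, a comparison with one fixed abstraction, and Hoeffding's lemma. The printed constants $\frac12$ and $2\sqrt2$ must become $1$ and $C_m$, and both new values are optimal.

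The example that forces $C_m$ uses a class rich enough to memorize its sample. It would be useful to know when the dependence on $m$ improves for the networks used in practice. Another direction is to adapt the potential $V_k$ to states collected along a trajectory, which are not independent.

## References

- Abel, D. *A Theory of Abstraction in Reinforcement Learning.* PhD thesis, Brown University. arXiv:2203.00397, 2022.
- Asadi, K., Abel, D., and Littman, M. Learning state abstractions for transfer in continuous control. arXiv:2002.05518, 2020.
- Bartlett, P. L. and Mendelson, S. Rademacher and Gaussian complexities: Risk bounds and structural results. *JMLR*, 3, 2002.
- Boucheron, S., Lugosi, G., and Massart, P. *Concentration Inequalities.* Oxford University Press, 2013.
- Hoeffding, W. Probability inequalities for sums of bounded random variables. *JASA*, 58, 1963.
- Maurer, A. A vector-contraction inequality for Rademacher complexities. arXiv:1605.00251, 2016.
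- McDiarmid, C. On the method of bounded differences. In *Surveys in Combinatorics*, 1989.
- Meir, R. and Zhang, T. Generalization error bounds for Bayesian mixture algorithms. *JMLR*, 4, 2003.
- O'Donnell, R. *Analysis of Boolean Functions.* Cambridge University Press, 2014.
- Rakhlin, A., Shamir, O., and Sridharan, K. Relax and localize: From value to algorithms. arXiv:1204.0870, 2012.
- Rakhlin, A. and Sridharan, K. On equivalence of martingale tail bounds and deterministic regret inequalities. arXiv:1510.03925, 2015.
- Szarek, S. J. On the best constants in the Khinchin inequality. *Studia Mathematica*, 58, 1976.
- Tang, C. and Tkocz, T. Szarek and Ball made simple. arXiv:2610.28384, 2026.
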